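# Stochastic Top-$K$ Subset Bandits without Continuity Assumptions: Minimax Regret under the Likelihood Ratio Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In a top-$K$ subset bandit, an agent picks $K$ of $N$ independent arms in each round and sees only an unknown symmetric, strictly increasing function of their outcomes. The known regret bounds that avoid enumerating all subsets depend on a bi-Lipschitz constant, which can be arbitrarily large. We determine the best bound that is free of this constant when the arms are ordered by likelihood ratio, as Bernoulli and exponential arms are. For $N\ge 3K/2$ and horizon $T$, the minimax regret is

$$\tilde\Theta\left(\min\left\{T,\ \sqrt{\Big(N+\tbinom{K}{\lfloor K/2\rfloor}\Big)T}\right\}\right),$$

and a similar formula covers every $N>K\ge2$. An exponential cost in $K$ is therefore unavoidable, but it is additive and does not grow with $N$. The lower bound hides the order of $K$ arms from every action. The upper bound rests on a new inequality showing that this cannot be done with $K+1$ arms.

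## 1 Introduction

Many online decisions consist of choosing $K$ items out of $N$ and observing one number that summarizes how the whole set performed. Agarwal, Aggarwal, Quinn and Umrawal (2021a) modelled this as a bandit whose reward is an unknown non-linear function $f$ of the chosen arms' outcomes. Their algorithm CMAB-SM has regret $\tilde O(U^3K^{1/2}N^{1/3}T^{2/3})$. The later algorithm DART improves the dependence on the horizon to $\sqrt T$ (Agarwal et al., 2021b).

The model has two kinds of assumptions. The qualitative ones say that $f$ is symmetric and strictly increasing and that the arms are stochastically ordered. They make the best $K$ arms the best action. The quantitative ones say that exchanging two arms moves the expected reward by the difference of their means, up to a factor $U$, whichever other arms are played. They make the best arms easy to find. However, $U$ can be huge. For Bernoulli arms with means above $1/2$ and the saturating reward $1-e^{-\sum_k x_k}$, it is already exponential in $K$.

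We ask how far the guarantee can be freed from $U$. Treating each subset as an arm gives regret $O\big(\sqrt{\binom NK T}\big)$, and we know of no better published bound that is uniform in $U$. We answer the question for arms ordered by likelihood ratio. This order is stronger than first-order stochastic dominance (FSD), and it holds for both families of arms used by Agarwal et al. (2021a). The answer involves

$$B=\binom{K}{K_0},\qquad K_0=\min\{N-K,\lfloor K/2\rfloor\}.$$

For $N\ge3K/2$, we have $B=\Theta(2^K/\sqrt K)$.

### 1.1 Our Contributions

1. We prove a lower bound of $\Omega(\min\{T,\sqrt{(N+B)T}\})$. It holds for the transformed exponential arms of Agarwal et al. (2021a), even if $f$ is continuous and known. Thus no bound $\mathrm{poly}(N,K)\,T^{\alpha}$ with $\alpha<1$ is uniform in $U$.
2. We give an algorithm with regret $O(\sqrt{BT}+K^2\sqrt{NT}\log(NT))$ that needs no continuity assumption and no knowledge of $f$. For fixed $K$, the dependence on $N$ drops from $N^{K/2}$ to $N^{1/2}$, up to a logarithm.
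3. We deduce the minimax regret up to logarithmic factors for all $N>K\ge2$ and all $T$. It is determined up to an absolute constant when $B\ge K^4N\log^2(NT)$.
4. We show that the upper bound fails for weakly increasing $f$. It also fails under the hazard rate order, which lies between the likelihood ratio order and FSD.

### 1.2 Key techniques

CMAB-SM works with groups of $K+1$ arms because such a group has few actions. We show that $K+1$ is also an information threshold.

A group of $K$ arms supports a single action, which by symmetry says nothing about their order. Every other action contains an outside arm, whose randomness can mask the differences within the group. We use this to hide the optimal action among $B$ candidates.

A group of more than $K$ arms supports several actions without outside help. We score these actions by comparing their rewards with each other, which removes the unknown scale of $f$. The scores then separate the best and worst arm of the group by at least their total variation distance divided by $21K$. An elimination procedure can therefore stall in only two ways. Either at most $K$ arms remain, which leaves at most $B$ actions, or the remaining arms are so similar that the effect of an exchange barely depends on the other arms.

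### 1.3 Related Work

DART has regret $\tilde O(K\sqrt{KNT})$ for a fixed bi-Lipschitz constant. Its authors also prove a lower bound of $\Omega(\sqrt{KNT})$ for correlated arms (Agarwal et al., 2021b). Rejwan and Mansour (2020) treat the sum of outcomes. Wagde and Saha (2025) give gap-based sample complexity bounds for unknown monotone rewards through a reduction to pairwise preferences.

Simchowitz et al. (2016) study the maximum of outcomes. They score arms by random subsets of the undecided arms, and then accept or reject them. Our subroutine SPLIT takes this scheme from their work and from DART.

Lower bounds that hide one good subset are known for dependent arms (Simchowitz et al., 2016) and for adversarial outcomes (Chen et al., 2021). Chen et al. observe that their construction is ruled out in the stochastically ordered model, because each better arm must raise the reward. We show that an approximate version survives on $B$ subsets.

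Cohen et al. (2021) use noiseless comparisons of disjoint teams to find a team that beats all disjoint teams. They need $O(NK\log K)+2^{O(K)}$ comparisons, an upper bound of the same shape as ours for a different feedback model and goal.

The proof of our inequality follows a classical pattern for monotone functions, in which a change in expectation controls influences and influences control the variance. The pattern goes back to Moore and Shannon (1956), and Friedgut and Kalai (1996) combine it with symmetry. Here the inputs have different, possibly mutually singular laws, and a single input is exchanged.

### 1.4 Organization

Section 2 states the model. Section 3 presents the inequality and the algorithm. Section 4 gives the regret bounds, and Section 5 concludes. Detailed proofs are in the appendices.

## 2 Problem Formulation and Assumptions

### 2.1 Problem Setup

Let $N>K\ge2$. In each round, arm $i\in[N]$ has an outcome $X_i\in[0,1]$ with law $P_i$, independently across arms and rounds. The agent plays a set $S$ of $K$ arms and observes only $r_S=f(X_S)$, where $f:[0,1]^K\to[0,1]$ is Borel.

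Let $\mu(S)=\mathbb E\,r_S$. The *gap* of $S$ is $\max_{S'}\mu(S')-\mu(S)$. The regret $W(T)$ is the expected sum of the gaps of the $T$ actions played.

We write $Z+i$ for $Z\cup\{i\}$, $Z-i$ for $Z\setminus\{i\}$, and $d$ for total variation distance. Constants in $O(\cdot)$ are absolute.

### 2.2 Assumptions

**Assumption 1 (Symmetry).** Permuting the arguments of $f$ does not change its value.

**Definition (Likelihood ratio order).** We write $P\succeq Q$ if $p=dP/d(P+Q)$ has a non-decreasing version.

**Assumption 2 (Ordered arms).** For some labelling, unknown to the agent, $P_i\succeq P_j$ whenever $i<j$.

**Assumption 3 (Strict monotonicity).** The function $f$ is strictly increasing in each argument.

Let $W^*(N,K,T)$ be the minimax regret under these three assumptions. Our upper bounds allow equal laws, and our lower bounds use distinct ones.

Agarwal et al. (2021a) use FSD in Assumption 2. They add two continuity assumptions, which give

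$$U^{-1}|\mathbb EX_i-\mathbb EX_j|\le|\mu(Z+i)-\mu(Z+j)|\le U|\mathbb EX_i-\mathbb EX_j|\tag{1}$$

for every set $Z$ of $K-1$ other arms. Any one of our instances with distinct laws satisfies (1) for some finite $U\ge1$. Dropping (1) thus means asking for bounds that are uniform in $U$.

The likelihood ratio order implies FSD, so for $i<j$ there is a coupling with $X_i\ge X_j$. Hence $S^*=[K]$ is optimal.

If $P\succeq Q$, then $d(P,Q)=P(R)-Q(R)$ for the upper interval $R=\{p>1/2\}$. Together with FSD, this shows that the *diameter* $D(V)=\max_{i,j\in V}d(P_i,P_j)$ of a set of arms is attained by its best and worst arm.

Call $\phi:[0,1]\to[0,1]$ a *threshold function* if it is non-decreasing and lies strictly between $0$ and $1$ at no more than one point.

**Lemma 1 (Threshold functions).** Let $P\succeq Q$ and let $\phi$ be a threshold function. Put $a=\int\phi\,dP$ and $a'=\int\phi\,dQ$. Then

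$$a-a'\ge d(P,Q)\max\{a(1-a),\,a'(1-a')\}.$$

*Proof (Outline).* Compare $\phi$ with $\mathbf 1_R$ and use the order within $R$ or its complement. See Appendix A. ∎

## 3 Proposed Algorithm

Let $V$ be a set of $n$ arms and let $1\le m<n$. Let $y$ be a $[0,1]$-valued function on the $m$-subsets of $V$. With $S$ a uniform $m$-subset, define the *score* of $i\in V$ by

$$s_i=v\,\mathbb E\Big[\Big(\mathbf 1\{i\in S\}-\frac mn\Big)y(S)\Big],\qquad v=\frac{n(n-1)}{m(n-m)}.$$

We have $2\le v\le 2n/\min\{m,n-m\}$. Since $\Pr(i\in S,\,j\notin S)=1/v$,

$$s_i-s_j=\operatorname*{avg}_{Z\subseteq V\setminus\{i,j\},\ |Z|=m-1}\big[y(Z+i)-y(Z+j)\big].\tag{2}$$

For every $y$ used below, the monotone coupling makes all terms in (2) non-negative when $i<j$. The scores are therefore ordered like the arms.

Let $\omega(r,r')=\mathbf 1\{r>r'\}+\frac12\mathbf 1\{r=r'\}$, the kernel of the Mann–Whitney statistic. For $|V|>K$, the *rank scores* of $V$ are the scores with $m=K$ and

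$$y_V(S)=\mathbb E\,\omega(r_S,r_{S'}).$$

Here $S'$ is an independent uniform $K$-subset of $V$, played in a separate round.

**Theorem 2 (Rank inequality).** Suppose Assumptions 1–3 hold and $|V|\ge K+1$. The rank scores of the best arm $b$ and the worst arm $w$ of $V$ satisfy

$$s_b-s_w\ge\frac{D(V)}{21K}.$$

*Proof (Outline).* Whether a reward beats an independent reward is uncertain, so the chosen arms and their outcomes must have total influence of constant order. Each arm is at distance at least $D(V)/2$ from $b$ or from $w$. Lemma 1 then bounds its influence by the effect of an exchange, and the spare arm makes room for that exchange. See Appendix B. ∎

The order $1/K$ is sharp. Take $K$ uniform arms and one arm with distribution function $x^2$, so that $D(V)=1/4$. For $f=\max$, the rewards have distribution function $x^K$ or $x^{K+1}$, so the scores differ by less than $1/K$. By Lemma 11, this remains true for a small strictly increasing perturbation of $f$.

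### 3.1 SPLIT

The algorithm keeps a set $A$ of accepted arms and a set $V$ of undecided arms. Let $k=K-|A|$, and put

$$L=\log(2NT^2),\qquad \lambda=\min\Big\{1,\ K^{-1}L^{1/2}(N/T)^{1/4}\Big\}.$$

The call SPLIT$(m,y,\eta)$ draws $\lceil3vL/\eta^2\rceil$ independent pairs $(S,Y)$. In each pair, $S$ is a uniform $m$-subset of $V$, and $Y\in[0,1]$ has conditional mean $y(S)$. The estimate $\hat s_i$ is the average of $v(\mathbf 1\{i\in S\}-m/n)Y$.

Let $\hat s_{(1)}\ge\hat s_{(2)}\ge\cdots$ be the sorted estimates. Arms with $\hat s_i>\hat s_{(k+1)}+2\eta$ move from $V$ to $A$. Arms with $\hat s_i<\hat s_{(k)}-2\eta$ are discarded.

### 3.2 SCREEN, ENUMERATE and REFINE

**Algorithm 1.** Start with $A=\emptyset$ and $V=[N]$, and stop at time $T$. If at any point $k=0$, play $A$ from then on. If $k=|V|$, play $A\cup V$ from then on.

1. **SCREEN.** While $|V|>K$, set $n=|V|$ and call SPLIT$(K,y_V,\lambda)$, using two rounds for each sample $Y=\omega(r_S,r_{S'})$. If the call removes at most $n/(4K)$ arms from $V$, jump to step 3.
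2. **ENUMERATE.** Until time $T$, run MOSS (Audibert and Bubeck, 2009) on the actions $A\cup S$ with $S\subseteq V$ and $|S|=k$.
3. **REFINE.** For epochs $e=1,2,\dots$, call SPLIT$(k,\mu(A\cup\cdot),2^{-e})$ with samples $Y=r_{A\cup S}$.

SCREEN never plays an accepted arm, because that arm's randomness could mask the undecided ones.

### 3.3 Complexity

SCREEN and REFINE store $O(N)$ numbers and update $O(K)$ of them per sample. MOSS stores $O(B)$ numbers. Appendix F gives a substitute for MOSS with $O(1)$ counters. With it, the algorithm runs in linear space, and the term $\sqrt{BT}$ in its regret gains a factor $\log T$.

## 4 Regret Analysis

### 4.1 Bounds for the subroutines

Let $\mathcal E$ be the event that every completed call of SPLIT estimates all scores to within its precision $\eta$.

**Lemma 3 (Correctness of SPLIT).** We have $\Pr(\mathcal E)\ge1-1/T$. On $\mathcal E$, the inclusions $A\subseteq S^*\subseteq A\cup V$ always hold. Moreover, on $\mathcal E$, the arms that remain in $V$ after a call have scores in that call within $6\eta$ of each other.

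**Lemma 4 (Length and outcome of SCREEN).** SCREEN lasts $O(NL^2/\lambda^2)$ rounds. On $\mathcal E$, ENUMERATE can only start with at most $B$ actions, one of which is $S^*$, and REFINE can only start with $D(V)\le224K\lambda$.

**Lemma 5 (Regret of REFINE).** Suppose REFINE starts with $n_0$ undecided arms of diameter $D$. On $\mathcal E$, the gaps of its actions sum to $O(\sqrt{Kn_0TL}+K^2D^2T)$. If (1) holds, the sum is also $O(U^2\sqrt{Kn_0TL})$.

*Proofs (Outline).* Lemma 3 follows from Bernstein's inequality. Lemma 4 applies Theorem 2 to the arms left when SCREEN stalls. For Lemma 5, the effect of an exchange varies by at most $KD^2$ as the other undecided arms change. See Appendix C. ∎

### 4.2 Lower bounds

Call an instance *exponential* if $X_i=\frac2\pi\arctan Y_i$ for exponential variables $Y_i$ with distinct rates, and $f$ is continuous, symmetric and strictly increasing. Such instances satisfy Assumptions 1–3.

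**Theorem 6 (Lower bound).** For all $N>K\ge2$, all $T\ge1$ and every algorithm, some exponential instance has

$$W(T)\ge\frac1{450}\min\big\{T,\sqrt{(N+B)T}\big\}.$$

This holds even if the agent knows $f$ and the $N$ laws, and lacks only the assignment of laws to arms.

*Proof (Outline).* Place $K_0$ high arms above a group of $K$ middle arms, and place all other arms below. Make $f$ almost flat on the middle range, apart from a small bonus when all outcomes exceed a certain level. The bonus requires the correct $K-K_0$ middle arms, and there are $B$ ways to choose them. Any action with a non-middle arm is noisy enough to hide the remaining slope of $f$. A second, standard construction gives the term $N$. See Appendix D. ∎

### 4.3 Main Result

**Theorem 7.** Under Assumptions 1–3, Algorithm 1 has

$$W(T)=O\big(\sqrt{BT}+K^2\sqrt{NT}\log(NT)\big).\tag{3}$$

Consequently, for an absolute constant $C$, all $N>K\ge2$ and all $T\ge1$,

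$$\frac1{450}\le\frac{W^*(N,K,T)}{\min\{T,\sqrt{(N+B)T}\}}\le C\log^3(NT).\tag{4}$$

If $B\ge K^4N\log^2(NT)$, the ratio in (4) is at most $C$.

*Proof.* If $\lambda=1$, then $L\sqrt{NT}\ge T$ and (3) is trivial. Suppose that $\lambda<1$, so that $\lambda^2=K^{-2}L\sqrt{N/T}$.

The complement of $\mathcal E$ contributes at most $1$ to the regret, and each round of SCREEN costs at most $1$. On $M$ actions with rewards in $[0,1]$, MOSS has regret at most $49\sqrt{MT}$ (Audibert and Bubeck, 2009). Lemmas 3–5 therefore give

$$W(T)\le1+49\sqrt{BT}+O\Big(\frac{NL^2}{\lambda^2}+\sqrt{KNTL}+K^4\lambda^2T\Big).$$

The first and third terms in the parentheses both equal $K^2L\sqrt{NT}$. This proves (3). Together with $W(T)\le T$, it also proves the last sentence of the theorem.

The lower bound in (4) is Theorem 6. The upper bound follows from (3) whenever $K^4N=O(B+N\log^4N)$. This condition is clear if $K<10$ or $K\le4\log_2N$. Otherwise there are three cases.

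- If $N\ge2K$, then $K^4N\le K^42^{K/4}$ and $B\ge2^K/(K+1)$, so the condition holds.
- If $K+5\le N<2K$, then $K^4N\le2K^5$ and $B\ge\binom K5$, so the condition holds.
- If $N\le K+4$, then $\binom NK\le3^4B$. Running MOSS on all actions gives $O(\sqrt{BT})$ directly. ∎

### 4.4 Comparison with CMAB-SM and DART

In the bounds for CMAB-SM and DART, a power of $U$ multiplies the term that grows with $N$. Under the likelihood ratio order, the two can be separated.

**Corollary 8.** Suppose (1) and Assumptions 1–3 hold. Run REFINE in place of ENUMERATE in Algorithm 1. The resulting algorithm stores $O(N)$ numbers, does not need to know $U$, and has regret

$$O\big(K^2L\sqrt{NT}+U^2K\sqrt{TL}\big).$$

*Proof.* In the proof of (3), replace the bound for MOSS by the second bound of Lemma 5 with $n_0\le K$. ∎

### 4.5 Discussion of the assumptions

Strict monotonicity is needed. Let the arms be distinct constants, and let $f$ indicate that all outcomes are at least the $K$-th largest constant. Only one action has a non-zero reward. Under a random labelling, every algorithm has regret at least $T/2$ for $T\le\frac12\binom NK$.

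The order cannot be relaxed to FSD, or even to the *hazard rate order*, in which $P((x,1])/Q((x,1])$ is non-decreasing in $x$.

**Proposition 9.** Let $K\ge5$, $N\ge2K$ and $j=\lfloor(K-1)/2\rfloor$. Suppose Assumption 2 is weakened to the hazard rate order. Then the minimax regret is at least $c_K\sqrt{N^jT}$ for all $T\ge C_KN^{jK}$, where $c_K,C_K>0$ depend only on $K$.

The proof is in Appendix E.

## 5 Conclusions and Future Work

For arms ordered by likelihood ratio, the top-$K$ subset bandit without continuity assumptions is as hard as an ordinary bandit with $N+B$ arms, up to logarithmic factors. The exponential part of this cost comes from a last group of at most $K$ undecided arms.

We have not determined the best polynomial in $K$ in front of $\sqrt{NT}$ in (3), or whether the logarithm is needed. It would also be useful to characterize the families of arms for which the term $B$ disappears.

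## Appendix A: Fundamental Lemmas

**Proof of Lemma 1.** Write $\delta=d(P,Q)$. We may assume $\delta>0$. Let $q=1-p$ and $R=\{p>1/2\}$.

Either $\phi\le\mathbf 1_R$ or $\phi\ge\mathbf 1_R$. Otherwise there would be $x\notin R$ and $x'\in R$ with $0<\phi(x)\le\phi(x')<1$, which a threshold function does not allow.

Since $p(x')q(x)-p(x)q(x')=p(x')-p(x)$, all $x,x'$ satisfy

$$\big(\phi(x')-\phi(x)\big)\big(p(x')q(x)-p(x)q(x')\big)\ge0.$$

If $\phi\le\mathbf 1_R$, integrate this over $R\times R$ against $(P+Q)^{\otimes2}$. The result is $a'P(R)\le aQ(R)$. Since $Q(R)/P(R)\le1-\delta$, we get $a-a'\ge\delta a$.

If $\phi\ge\mathbf 1_R$, integrate over $R^c\times R^c$ instead. The result is $(1-a)Q(R^c)\le(1-a')P(R^c)$. Since $P(R^c)/Q(R^c)\le1-\delta$, we get $a-a'\ge\delta(1-a')$.

In both cases $a\ge a'$ and $a-a'\ge\delta a(1-a')$, which implies the claim. ∎

The next lemma is the averaging argument of Auer et al. (2002), with room for an approximation.

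**Lemma 10 (Averaging).** Consider finitely many instances indexed by $H$, with reward laws $\nu_S^H$. Suppose there are laws $\tilde\nu^H_S$ and $\nu^0_S$, and sets of actions $\mathcal G_H$, such that:

- (i) in instance $H$, every action outside $\mathcal G_H$ has gap at least $\Delta$;
- (ii) every action belongs to $\mathcal G_H$ for at most half of the indices $H$;
- (iii) $d(\nu_S^H,\tilde\nu_S^H)\le1/(8T)$ for all $S$ and $H$;
- (iv) $\operatorname{avg}_H\mathrm{KL}(\nu^0_S\,\|\,\tilde\nu^H_S)\le1/(8T)$ for all $S$.

Then every algorithm has regret at least $\Delta T/8$ on one of the instances.

*Proof.* Let $\mathbb P_H$, $\tilde{\mathbb P}_H$ and $\mathbb P_0$ be the corresponding laws of the history. The chain rule and (iv) give $\operatorname{avg}_H\mathrm{KL}(\mathbb P_0\|\tilde{\mathbb P}_H)\le1/8$. By the inequalities of Pinsker and Jensen, $\operatorname{avg}_Hd(\mathbb P_0,\tilde{\mathbb P}_H)\le1/4$. Coupling round by round and using (iii) gives $d(\tilde{\mathbb P}_H,\mathbb P_H)\le1/8$.

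Consider the expected fraction of rounds spent in $\mathcal G_H$, averaged over $H$. Under $\mathbb P_0$ it is at most $1/2$, by (ii). Under $\mathbb P_H$ it is therefore at most $7/8$. Now apply (i). ∎

If $f_0:[0,1]^K\to[0,1]$ is symmetric and non-decreasing, then for $0<\tau<1$ the function

$$f_\tau(x)=(1-\tau)f_0(x)+\frac\tau K\sum_kx_k$$

satisfies Assumptions 1 and 3. To compare $f_\tau$ with $f_0$, we condition on all but one coordinate, apply the next lemma, and integrate by dominated convergence.

**Lemma 11 (Smoothing).** Let $\xi$ have a continuous density on an open interval $I$. Let $h$ be continuous on $I$, with a continuous positive derivative outside a finite set. For fixed $c$, put $h_\tau(x)=(1-\tau)h(x)+\tau(x+c)/K$. Then the law of $h_\tau(\xi)$ tends to that of $h(\xi)$ in total variation as $\tau\to0$.

*Proof.* For $x\in I$, we have $h_\tau^{-1}(h(x))\to x$. By the change of variables formula, the density $\pi_\tau$ of $h_\tau(\xi)$ converges to the density $\pi$ of $h(\xi)$ almost everywhere on $h(I)$. Hence $\int(\pi-\pi_\tau)_+\to0$ by dominated convergence. ∎

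## Appendix B: Proof of Theorem 2

Let $n=|V|$ and $D=D(V)$. We may assume $D>0$. Fix $t\in[0,1]$ and define

$$g(x)=\omega(f(x),t),\qquad y(S)=\mathbb E\,g(X_S),\qquad\bar y_t=\mathbb E\,y(S),$$

where $S$ is a uniform $K$-subset of $V$. The function $g$ is symmetric. By Assumption 3, it is a threshold function of each coordinate.

Let $\gamma_t$ be the difference between the scores of $b$ and $w$ for this $y$. The terms of (2) have a common sign, and all scores lie between those of $w$ and $b$. So for all $i\ne j$ in $V$,

$$\operatorname*{avg}_{Z\subseteq V\setminus\{i,j\},\ |Z|=K-1}|y(Z+i)-y(Z+j)|\le\gamma_t.\tag{5}$$

We bound the two terms in the identity

$$\bar y_t(1-\bar y_t)=\operatorname{Var}y(S)+\mathbb E\big[y(S)(1-y(S))\big].\tag{6}$$

**Step 1: variation between actions.** Let $S'$ be an independent copy of $S$. Order $S\setminus S'$ and $S'\setminus S$ at random, and pass from $S$ to $S'$ by exchanging one pair at a time. There are at most $K$ exchanges.

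Given the number of exchanges, the law of each one is invariant under permutations of $V$. It is therefore a uniformly random triple $(Z,i,j)$. By (5),

$$\operatorname{Var}y(S)\le\tfrac12\mathbb E|y(S)-y(S')|\le K\gamma_t/2.\tag{7}$$

**Step 2: variation within an action.** For $i\notin Z$, define

$$u_i(z)=\mathbb E\,g(X_i,z),\qquad J(i,Z)=\mathbb E\big[u_i(X_Z)(1-u_i(X_Z))\big].$$

Write $\mathbb E_i$ and $\operatorname{Var}_i$ for the mean and variance over $X_i$ alone. Then $u_i(1-u_i)=\mathbb E_i[g(1-g)]+\operatorname{Var}_ig$.

For independent inputs, the Efron–Stein inequality states that $\operatorname{Var}g\le\sum_i\mathbb E\operatorname{Var}_ig$ (Boucheron et al., 2013, Theorem 3.1). So for each fixed $S$,

$$y(S)(1-y(S))=\mathbb E[g(1-g)]+\operatorname{Var}g\le\sum_{i\in S}J(i,S-i).\tag{8}$$

**Step 3: the influence of one arm.** Fix $i\in V$. By the triangle inequality, some $e\in\{b,w\}$ has $d(P_i,P_e)\ge D/2$. In particular, $e\ne i$. Lemma 1 gives

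$$|u_e(z)-u_i(z)|\ge\tfrac D2\,u_i(z)(1-u_i(z)),$$

and the sign of $u_e(z)-u_i(z)$ does not depend on $z$. Hence, if $Z$ contains neither $i$ nor $e$,

$$J(i,Z)\le\tfrac2D\,|y(Z+e)-y(Z+i)|.\tag{9}$$

Now let $Z$ be a uniform $(K-1)$-subset of $V-i$. If $e\notin Z$, set $Z'=Z$. If $e\in Z$, draw $j$ uniformly from $V\setminus(Z+i)$ and set $Z'=Z-e+j$. Such a $j$ exists because $n\ge K+1$.

By symmetry, $Z'$ is a uniform $(K-1)$-subset of $V\setminus\{i,e\}$. Thus (9) and (5) give $\mathbb EJ(i,Z')\le2\gamma_t/D$.

It remains to compare $Z$ with $Z'$. The map $u\mapsto u(1-u)$ is $1$-Lipschitz on $[0,1]$, and $u_i$ is non-decreasing. Coupling $X_e$ and $X_j$ monotonically therefore gives

$$|J(i,Z)-J(i,Z')|\le|y(Z+i)-y(Z'+i)|.$$

The right side vanishes unless $e\in Z$, which has probability $(K-1)/(n-1)$. In that case it equals $|y(G+e)-y(G+j)|$, where $G=Z-e+i$.

Given $e\in Z$ and $j$, the set $G$ is uniform among the $(K-1)$-subsets of $V\setminus\{e,j\}$ that contain $i$. These form a fraction $(K-1)/(n-2)$ of the sets averaged in (5) for the pair $e,j$. So

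$$\mathbb E|J(i,Z)-J(i,Z')|\le\frac{K-1}{n-1}\cdot\frac{n-2}{K-1}\,\gamma_t\le\gamma_t.$$

Since $D\le1$, we obtain $\mathbb EJ(i,Z)\le3\gamma_t/D$ for every $i$. Averaging (8) over $S$ and combining with (6) and (7) yields

$$\bar y_t(1-\bar y_t)\le\frac{7K}{2D}\,\gamma_t.\tag{10}$$

**Step 4: averaging over the threshold.** Let $\nu$ be the law of the reward of a uniform $K$-subset of $V$. Scores are linear in $y$, so the rank scores satisfy $s_b-s_w=\int\gamma_t\,d\nu(t)$. For independent $r,r',r''$ with law $\nu$,

$$\int\bar y_t(1-\bar y_t)\,d\nu(t)=\mathbb E\big[\omega(r',r)\,\omega(r,r'')\big].$$

For any three numbers, sum this product over their six orderings. The sum is $3/2$ if all three are equal, and $1$ otherwise. By exchangeability, the expectation is at least $1/6$. Integrating (10) gives $s_b-s_w\ge D/(21K)$. ∎

## Appendix C: Proofs for the Subroutines

**Proof of Lemma 3.** Condition on the history at the start of a call. The variable $v(\mathbf 1\{i\in S\}-m/n)Y$ has mean $s_i$ and lies in an interval of length $v$. Its second moment is at most $v^2m(n-m)/n^2\le v$.

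With $\ell\ge3vL/\eta^2$ samples and $\eta\le1$, Bernstein's inequality gives

$$\Pr(|\hat s_i-s_i|>\eta)\le2\exp\Big(-\frac{\ell\eta^2}{2v+2v\eta/3}\Big)\le2e^{-L}.$$

A union bound over $N$ arms and at most $T$ calls gives $\Pr(\mathcal E^c)\le1/T$.

Assume $\mathcal E$ and, inductively, $A\subseteq S^*\subseteq A\cup V$. Then $S^*\cap V$ consists of the best $k$ arms of $V$.

- If $i\in V\setminus S^*$, at least $k+1$ arms have score at least $s_i$. So $\hat s_{(k+1)}\ge\hat s_i-2\eta$, and $i$ is not accepted.
- If $i\in V\cap S^*$, at least $n-k+1$ arms have score at most $s_i$. So $\hat s_{(k)}\le\hat s_i+2\eta$, and $i$ is not discarded.

The estimates of the remaining arms lie in $[\hat s_{(k)}-2\eta,\ \hat s_{(k+1)}+2\eta]$, which has length at most $4\eta$. Their scores thus differ by at most $6\eta$. ∎

**Proof of Lemma 4.** A call in SCREEN takes at most $8vL/\lambda^2$ rounds. Between consecutive calls, $n$ shrinks by a factor of at most $1-1/(4K)$, so the values of $n$ sum to at most $4KN$.

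For $n\ge2K$, we have $v\le2n/K$. For $K<n<2K$, we have $v\le4K/(n-K)$, and each such $n$ occurs at most once. Thus $\sum v\le8N+4K(1+\log K)=O(NL)$, which bounds the length.

If ENUMERATE starts, then $n\le K$ and, on $\mathcal E$, $n-k=|V\setminus S^*|\le N-K$. The number of actions is $\binom n{n-k}\le\binom K{n-k}\le B$. By Lemma 3, they include $S^*$.

Suppose instead that the last call reduces $V$ to $V'$ by removing at most $n/(4K)$ arms. Either $V'=V$ or $n\ge4K$, and in both cases $|V'|\ge K+1$. Let $b$ and $w$ be the best and worst arm of $V'$. By (2), the difference of their rank scores in $V$ is the average of the non-negative terms

$$\mathbb E\,\omega(r_{Z+b},r_{S'})-\mathbb E\,\omega(r_{Z+w},r_{S'})$$

over independent uniform sets $Z\subseteq V\setminus\{b,w\}$ and $S'\subseteq V$, of sizes $K-1$ and $K$.

If $n\ge4K$, then $(K-1)/(n-2)\le K/n$. By a union bound over the removed arms, each of $Z$ and $S'$ lies in $V'$ with probability at least $3/4$. This is trivially true if $V'=V$.

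Conditionally on both events, the average is the difference of the rank scores in $V'$. Lemma 3 and Theorem 2 give

$$6\lambda\ge\frac9{16}\cdot\frac{D(V')}{21K},$$

so $D(V')\le224K\lambda$. ∎

**Proof of Lemma 5.** Fix an epoch, with sets $A$ and $V$, and take $i<j$ in $V$. Each term of (2) has the form $\mathbb E\,h(X_Z)$, where

$$h(z)=\mathbb E f(X_A,z,X_i)-\mathbb E f(X_A,z,X_j)\in[0,D].$$

For two choices $Z$ and $Z'$, the product laws of $X_Z$ and $X_{Z'}$ are within $KD$ in total variation. Any two terms therefore differ by at most $KD^2$, and each term is at most $s_i-s_j+KD^2$.

Let $\eta_e=2^{-e}$, and let $m_e=\min\{k,|V|-k\}$ in epoch $e$. An action in epoch $e\ge2$ can be turned into $S^*$ by at most $m_e$ exchanges of undecided arms. Up to sign, the effect of each exchange is a term of (2) for epoch $e-1$. By Lemma 3, the gap of the action is at most

$$m_e(12\eta_e+KD^2).$$

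This bound is trivial for $e=1$. Its second part sums to at most $K^2D^2T$ over all rounds.

For the first part, let $t_e$ be the number of rounds played in epoch $e$. Then $t_e\le8n_0L/(m_e\eta_e^2)$, so

$$m_e\eta_et_e\le\min\{8n_0L/\eta_e,\ K\eta_et_e\}.$$

Use the first bound when $\eta_e\ge\sqrt{n_0L/(KT)}$ and the second otherwise. Summing over epochs gives $O(\sqrt{Kn_0TL})$.

Under (1), each term of (2) is at most $U^2(s_i-s_j)$. The gap in epoch $e$ is then at most $12U^2m_e\eta_e$, and the same summation applies. ∎

## Appendix D: Proof of Theorem 6

### D.1 The term $B$

**Arms.** We first use arms that are uniform on the intervals $I_\rho=((\rho-1)/N,\rho/N)$, with one arm per interval. A fixed set of $K_0$ *high* arms occupies the top $K_0$ intervals. A fixed set $M$ of $K$ *middle* arms occupies the next $K$. The remaining arms occupy the rest. Arms outside $M$ keep their intervals in all instances.

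For each $H\subset M$ of size $K-K_0$, instance $H$ gives the best $K-K_0$ middle intervals to the arms of $H$. There are $B\ge2$ instances. In instance $H$, the best $K$ arms form the set $S_H$ consisting of $H$ and the high arms. Let $\mathcal G_H=\{S_H\}$, so that condition (ii) of Lemma 10 holds.

**Reward.** Let $\varphi(z)$ be the length of the part of $[0,z]$ that lies neither in a middle interval nor in $I_N$. With $\varepsilon=\frac12\min\{1,\sqrt{B/T}\}$, define

$$u(x)=\max\{0,\ N\max_kx_k-N+1\},\qquad\chi(x)=\mathbf 1\{\min_kx_k>1-K/N\},$$

$$f_0(x)=\frac12\,u(x)^{1/(1+\varepsilon\chi(x))}+\frac1{2K}\sum_k\varphi(x_k).$$

The function $f_0$ is symmetric, non-decreasing and $[0,1]$-valued. All instances use the reward function $f_\tau$, for a small $\tau>0$.

**The action $M$.** By symmetry, the law of $f_\tau(X_M)$ does not depend on $H$. Take this law as both $\nu^0_M$ and $\tilde\nu^H_M$. Conditions (iii) and (iv) then hold for $S=M$.

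**The other actions.** For $S\ne M$, let $\tilde\nu_S^H$ be the law of $f_0(X_S)$, and let $\nu_S^0$ be the same law with $\varepsilon$ set to $0$. The law $\nu_S^0$ does not depend on $H$. Indeed, $\varphi$ is constant on the middle range, and $u$ depends only on the arm in $I_N$.

Almost surely $\chi(X_S)=\mathbf 1\{S=S_H\}$. Hence $\tilde\nu^H_S=\nu^0_S$ unless $S=S_H$.

For $S=S_H$, the variable $u=u(X_S)$ is uniform on $[0,1]$. It is independent of the sum in $f_0$, because $\varphi$ is constant on $I_N$. The variable $u^{1/(1+\varepsilon)}$ has density $(1+\varepsilon)z^\varepsilon$. By data processing,

$$\mathrm{KL}(\nu^0_S\,\|\,\tilde\nu^H_S)\le\varepsilon-\log(1+\varepsilon)\le\varepsilon^2/2.$$

Each action equals $S_H$ for at most one $H$. The average in (iv) is thus at most $\varepsilon^2/(2B)\le1/(8T)$.

Every $S\ne M$ contains an arm outside $M$. Given the other outcomes, $f_0$ has a continuous positive derivative in this arm's outcome on its interval. By Lemma 11, the distances in (iii) tend to $0$ with $\tau$. Fix $\tau\le1/13$ so that all of them are at most $1/(16T)$.

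**Gaps.** With $\varepsilon$ set to $0$, the action $S_H$ is optimal by monotonicity. Restoring $\varepsilon$ changes only the mean of $S_H$, and raises it by

$$\frac{1-\tau}2\Big(\frac{1+\varepsilon}{2+\varepsilon}-\frac12\Big)\ge\frac\varepsilon{13}.$$

Take $\Delta=\varepsilon/16$. Conditions (i) and (iii) now hold with slack, so they survive any sufficiently small change of the laws $\nu^H_S$ in total variation. We make two such changes.

**A continuous reward.** Replace $\chi$ by a continuous non-decreasing function of $\min_kx_k$ that agrees with $\chi$ outside a sufficiently short interval. This makes $f_\tau$ continuous.

**Exponential arms.** Replace the arm on $I_\rho$ by $X^{(\rho)}=\frac2\pi\arctan(\Lambda^\rho E)$, where $E$ is a standard exponential variable and $\Lambda$ is large. Let $F$ be the average of the $N$ distribution functions. It is an increasing homeomorphism of $[0,1]$. Use the reward function $f_\tau(F(x_1),\dots,F(x_K))$.

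As $\Lambda\to\infty$, almost surely

$$NF(X^{(\rho)})=\sum_{\sigma=1}^N\big(1-e^{-\Lambda^{\rho-\sigma}E}\big)\longrightarrow\rho-e^{-E}\in(\rho-1,\rho).$$

The laws of the variables $F(X^{(\rho)})$ average to the uniform law, so each has density at most $N$. The distance between the law of $F(X^{(\rho)})$ and the uniform law on $I_\rho$ therefore equals $\Pr(F(X^{(\rho)})\notin I_\rho)$, which tends to $0$.

For large $\Lambda$, Lemma 10 applies to these exponential instances. It gives regret at least

$$\frac{\varepsilon T}{128}=\frac1{256}\min\{T,\sqrt{BT}\}.$$

### D.2 The term $N$

Call $K-1$ fixed arms *known*, and call the other $n=N-K+1\ge2$ arms *candidates*. Put $\varepsilon=\frac13\min\{1,\sqrt{n/T}\}$.

The instances are indexed by a candidate $H$, which has rate $1-\varepsilon$. The other candidates receive a fixed list of distinct rates close to $1$. The known arms have distinct rates close to $0$. Let

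$$f_0(x)=1-\exp\big(-\tan(\tfrac\pi2\min_kx_k)\big),$$

extended by continuity. If the rates in an action sum to $\theta$, then $f_0(X_S)=1-e^{-Y}$ with $Y$ exponential of rate $\theta$. Call this law $Q_\theta$. It has mean $1/(1+\theta)$ and is continuous in $\theta>0$ in total variation.

Let $S$ contain $m\ge1$ candidates. Set $\nu_S^0=Q_m$ and $\tilde\nu^H_S=Q_{m-\varepsilon\mathbf 1\{H\in S\}}$. Then

$$\mathrm{KL}(Q_m\,\|\,Q_{m-\varepsilon})=-\log(1-\varepsilon/m)-\varepsilon/m\le\varepsilon^2/m^2.$$

The average in (iv) is therefore at most $\varepsilon^2/n\le1/(8T)$.

Let $\mathcal G_H$ consist of the single action formed by $H$ and the known arms, so that (ii) holds. Under the laws $\tilde\nu^H$, every other action has gap at least $\frac1{2-\varepsilon}-\frac12\ge\varepsilon/4$.

First take the rates close enough to $0$ and $1$. Then use $f_\tau$ with $\tau$ small enough. Lemma 11 applies after conditioning on the index of the smallest outcome and on the other outcomes. This gives (iii), and it gives (i) with $\Delta=\varepsilon/5$. By Lemma 10, the regret is at least $\frac1{120}\min\{T,\sqrt{nT}\}$.

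Finally, $B\ge K$ implies $N+B\le3\max\{n,B\}$. Since $256\sqrt3<450$, one of the two constructions proves Theorem 6. ∎

## Appendix E: Proof of Proposition 9

In this appendix, $c_1,c_2,\dots$ are positive constants that depend only on $K$.

Fix $1\ge z_1>\dots>z_N>1/2$ and a small $\delta\le1/2$. The arm of rank $\rho$ equals $z_\rho$ with probability $\delta$, and is otherwise uniform on $[0,1/2]$. Any two survival functions agree until the smaller one drops to zero, so the arms are ordered by hazard rate.

For each $j$-set $H$, instance $H$ gives ranks $1,\dots,j$ to the arms of $H$. Let $\mathcal G_H$ be the set of actions containing $H$. An action contains a fraction at most $(K/N)^j\le1/2$ of the sets $H$, which gives (ii).

Let $u(x)=\min\{\frac12,x_1,\dots,x_K\}$, and let $\chi(x)$ indicate that at least $j$ coordinates are at least $z_j$. Put

$$f_0=u+\tfrac12\,\chi\cdot\max\{0,\min\{u,\tfrac14-u\}\}.$$

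For fixed $\chi$, this is piecewise linear in $u$ with slopes in $[\frac12,\frac32]$. It is non-decreasing in $\chi$, so $f_0$ is symmetric and non-decreasing.

The law $\nu^0$ of $u(X_S)$ is the same for all actions and instances. On $[0,1/4]$, its density lies between $2^{1-K}$ and $2K$. Let $\tilde\nu_S^H$ be the law of $f_0(X_S)$. It equals $\nu^0$ unless $H\subseteq S$.

If $H\subseteq S$, then $\chi=1$ with probability $\delta^j$. Given $\chi=1$, the density of $u$ obeys the same two bounds on $[0,1/4]$. Hence $\tilde\nu^H_S-\nu^0$ is supported on $[0,1/4]$ and has density at most $4K\delta^j$ in absolute value.

For $\delta\le c_1$, bounding KL by the chi-square divergence gives $\mathrm{KL}(\nu^0\|\tilde\nu^H_S)\le c_2\delta^{2j}$. Also, the mean of $\tilde\nu_S^H$ exceeds that of $\nu^0$ by at least $2c_3\delta^j$.

Define $\delta$ by $c_2(K/N)^j\delta^{2j}=1/(8T)$, so that (iv) holds. Since $K\ge2j+1$, taking $T\ge C_KN^{jK}$ with $C_K$ large ensures both $\delta\le c_1$ and $\delta^K\le1/(16T)$.

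Outside an event of probability $\delta^K$, the smallest outcome is below $1/2$. There Lemma 11 applies, after conditioning on the index of the smallest outcome and on the other outcomes. So for small $\tau$, the reward $f_\tau$ satisfies (iii), and it satisfies (i) with $\Delta=c_3\delta^j$.

Lemma 10 gives regret at least $c_3\delta^jT/8=c_K\sqrt{N^jT}$. ∎

## Appendix F: ENUMERATE in Linear Space

We use repeated passes, in the spirit of Liau et al. (2018). Assume $T\ge2$ and let $\rho_n=\sqrt{2\log T/n}$. Keep one number $\beta$, initially $0$.

In pass $p=1,2,\dots$, visit the actions in lexicographic order, starting a fresh sample mean $\hat\mu$ at each visit. After the $n$-th play of a visit, replace $\beta$ by $\max\{\beta,\hat\mu-\rho_n\}$. End the visit if $\hat\mu+\rho_n<\beta$ or $\rho_n\le2^{-p}$. This procedure stores only the current action and $O(1)$ numbers.

By Hoeffding's inequality, all sample means are within $\rho_n$ of their expectations with probability at least $1-2/T^2$. Assume this event. Then $\beta\le\mu(S^*)$ throughout, so a visit to $S^*$ ends only when $\rho_n\le2^{-p}$. It follows that there are $O(\log T)$ passes, and that $\beta\ge\mu(S^*)-4\cdot2^{-p}$ during pass $p$.

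If a visit to $S$ continues after $n$ plays, then

$$\mu(S)+2\rho_n\ge\beta\ge\mu(S^*)-4\rho_n.$$

A visit of length $n$ therefore costs $O(\sqrt{n\log T})$. There are $O(B\log T)$ visits, of total length at most $T$. By the Cauchy–Schwarz inequality, the regret is $O(\sqrt{BT}\log T)$. ∎
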